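# Attainable Efficiency of Generalized Minimum Distance Estimators in Linear Regression with Linear Process Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim (2017) estimates regression parameters by multiplying the data by a matrix $Q$ and then minimizing a Cramér–von Mises type distance. We ask how much the choice of $Q$ can achieve when the integrating measure is Lebesgue measure. The design is bounded and nondegenerate, and the errors form an invertible short memory linear process with known coefficients. The innovations have a symmetric density with finite variance and finite Fisher information. With two or more regression parameters, we construct one sequence of nonrandom nonsingular matrices for which the estimator attains the information bound under every such density. With a single location parameter there is an obstruction. If the innovations are a normal scale mixture whose score is neither concave nor convex on the positive half-line, then Kim's asymptotic variance stays a constant factor above the bound for all nonsingular $Q$.

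*Keywords:* Adaptive estimation; Dependent errors; Information bound; Minimum distance estimation; Ridge functions

## 1 Introduction

Suppose that we observe
$$Y_i=x_i'\beta+\varepsilon_i,\qquad 1\le i\le n, \tag{1.1}$$
where the $x_i=(1,x_{i2},\dots,x_{ip})'$ are nonrandom, $\beta\in\mathbb R^p$ is unknown, and the errors are stationary.

For independent errors, Koul and DeWet (1983) estimated $\beta$ by minimizing a Cramér–von Mises (CvM) type distance built from weighted empirical processes. They showed that weights proportional to the design are optimal within their class. Koul (2002) develops this minimum distance (m.d.) method for an unknown symmetric error law. With the Lebesgue integrating measure it has the efficiency of the Hodges–Lehmann estimator. Relative to the information bound this is $1$ for logistic errors, $3/\pi$ for normal errors and $3/4$ for Laplace errors.

For dependent errors, Kim (2017) applies the m.d. method to $(QY,QX)$ and obtains a class of generalized m.d. estimators indexed by $Q$. He gives a formula for their asymptotic covariance. By simulation he compares generalized least squares (GLS) with two whitening choices of $Q$, the symmetric square root and the Cholesky factor of the inverse covariance matrix. This leaves open how good the best member of the class is. There is reason to look beyond whitening: Gastwirth and Rubin (1975) found that positive correlation in Gaussian data raises the efficiency of the Hodges–Lehmann estimator relative to the mean.

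Outside this class, the information bound is attained by estimators that first estimate the score function. See Stone (1975) and Bickel (1982), and for time series Kreiss (1987), Steigerwald (1992), and Drost, Klaassen and Werker (1997). Feng, Kao, Xu and Samworth (2024) determine the best efficiency of convex M-estimation, which reaches the bound only for log-concave errors. A generalized m.d. estimator with nonrandom $Q$ has no step in which a score or a loss is fitted, so one would not expect it to be efficient for all error laws.

We show that it can be, and that the number of parameters matters. The setting is a bounded nondegenerate design, a known invertible linear filter, and symmetric innovations with finite variance and Fisher information.

* If $p\ge2$, one sequence $Q_n$, chosen without knowledge of the innovation density, attains the information bound for all these densities (Theorem 3.1).
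* If $p=1$, Kim's asymptotic variance is bounded away from the information bound for a family of densities that includes the normal mixture of his simulations. This holds for every nonsingular $Q$, even one chosen with knowledge of the density (Theorem 3.3).

The second result rests on a lower bound for approximating a sum of $n$ univariate functions by $n$ sigmoidal ridge functions with unrestricted weights (Lemma A.4). Its starting point, that a ridge function has a Hessian of rank one, is standard; see Fornasier, Vybíral and Daubechies (2021). A rank test that is insensitive to the size of the weights is also used, for a different problem, in the preprint arXiv:2612.41251. Rank alone gives nothing here, because the target is itself a sum of $n$ ridge functions. We use the signs of the Hessian at three coupled points instead.

Section 2 describes the errors and the distance. Section 3 states the results, and Section 4 applies them to specific densities. The longer proofs are in the Appendix. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $I_p$ for the identity matrix. For a function $W$ on $\mathbb R$, let $|W|_H^2=\int\|W(y)\|^2dy$. For a random vector $V$, let $\|V\|_2^2=E\|V\|^2$.

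## 2 Linear process & CvM type distance

Let $\mathcal F$ be the set of even, absolutely continuous densities $f$ with finite variance $\sigma_f^2$ and finite Fisher information $\mathcal I_f=\int\varphi_f^2f$, where $\varphi_f=-f'/f$. Put $\theta_f=\int f^2$. The errors are
$$\varepsilon_i=\sum_{v\ge0}g_v\xi_{i-v},\qquad g_0=1,\qquad \sum_v v|g_v|<\infty,\qquad \sum_v g_vz^v\ne0\ \text{ for }|z|\le1, \tag{2.1}$$
where the $\xi_j$ are i.i.d. This covers independent errors and causal invertible ARMA errors.

By Wiener's lemma, $1/\sum g_vz^v=\sum\pi_vz^v$ with $\sum v|\pi_v|<\infty$. Let $B$ be the lower triangular matrix $(\pi_{i-j})_{1\le j\le i\le n}$, and let $Z=BX$ have rows $z_i'$. With $\xi=(\xi_1,\dots,\xi_n)'$,
$$BY=Z\beta+\xi+\eta,\qquad \eta_i=-\sum_{v\ge i}\pi_v\varepsilon_{i-v}. \tag{2.2}$$
The vector $\eta$ depends only on $(\xi_j)_{j\le0}$. The sequence $\|\eta_i\|_2/\sigma_f$ is summable and does not depend on $n$ or $f$.

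Let $Q$ be a nonrandom nonsingular $n\times n$ matrix. Denote the rows of $QX$ by $c_i'$ and the entries of $Q(Y-Xb)$ by $r_i(b)$. Put $S=n^{-1}\sum c_ic_i'$ and $\chi_y(r)=1(r\le y)-1(-r<y)$. The distance is
$$\mathcal L(b;Q)=\int U(y,b)'S^{-1}U(y,b)\,dy,\qquad U(y,b)=n^{-1/2}\sum_{i=1}^nc_i\,\chi_y(r_i(b)).$$
It is continuous in $b$ and tends to infinity with $\|b\|$. Let $\hat\beta(Q)$ be any measurable minimizer.

This is Kim's estimator with $H(y)\equiv y$ and weights $D=QX(X'Q'QX)^{-1/2}$. He writes $Q^2$ for $Q'Q$, having symmetric $Q$ in mind. We do not require symmetry, so the class contains both his symmetric and his Cholesky version.

Let $f_i$ be the density of $r_i=r_i(\beta)$. It is even and bounded. Define
$$K(y)=\frac1n\sum_ic_ic_i'f_i(y),\qquad \Psi(r)=\int_{-r}^rK(y)\,dy,\qquad \Sigma=\int KS^{-1}K\,dy. \tag{2.3}$$
Since $\int K(y)\chi_y(r)\,dy=-\Psi(r)$, the leading term of $\hat\beta-\beta$ in Kim's Theorem 3.2 is
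$$T=-(2\Sigma)^{-1}n^{-1/2}\int K(y)S^{-1}U(y,\beta)\,dy=(2\Sigma)^{-1}\frac1n\sum_i\Psi(r_i)S^{-1}c_i. \tag{2.4}$$
His asymptotic covariance is $\mathrm{Asym}(Q)=\mathrm{Cov}(T)$. It is defined for every nonsingular $Q$.

## 3 Asymptotic efficiency of $\hat\beta$

The dimension $p$ is fixed, and the assumptions are as follows.

**(a.1)** The $x_i$ are uniformly bounded, and the smallest eigenvalue of $X'X/n$ is bounded away from zero for large $n$.

**(a.2)** The errors satisfy (2.1), and the $g_v$ are known.

**(a.3)** The innovations have a density $f\in\mathcal F$.

*Remark 3.1.* Under (a.1) and (a.2), $Z$ also has bounded rows and $Z'Z/n$ has eigenvalues bounded away from zero. If $\eta$ were observed, (2.2) would be a regression with i.i.d. errors and information $\mathcal I_fZ'Z$. By the convolution theorem of Hájek (1970), no regular estimator improves asymptotically on $N(\beta,(\mathcal I_fZ'Z)^{-1})$. This applies to $\hat\beta(Q)$, which is regression equivariant.

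The first theorem shows that this bound is reached.

**Theorem 3.1.** *Let $p\ge2$, and assume (a.1) and (a.2). There are nonrandom nonsingular matrices $Q_n$, depending only on the design and on $(g_v)$, such that for every $f\in\mathcal F$,*
$$(Z'Z)^{1/2}\big(\hat\beta(Q_n)-\beta\big)=\mathcal I_f^{-1}(Z'Z)^{-1/2}\sum_{i=1}^nz_i\varphi_f(\xi_i)+o_p(1)\ \to_d\ N(0,\mathcal I_f^{-1}I_p).$$
*The transformed design satisfies the Noether condition $\max_ic_i'(nS)^{-1}c_i\to0$.*

**Proof.** See Appendix. ∎

*Remark 3.2.* The diagonal entries of $K$ are positive mixtures of densities of linear forms in the innovations, but its off-diagonal entries can be signed mixtures. Fixed signed mixtures of the corresponding distribution functions approximate the correction that makes GLS efficient, simultaneously for all $f$. A small fraction of the rows of $Q_n$ places such a mixture off the diagonal, and the other rows evaluate it at the residuals. The construction uses very different scales in different rows. It determines what the class can achieve and is not a recommendation for small samples.

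To compare all choices of $Q$, define
$$\mathrm{eff}(Q)=\big\{\mathcal I_f\,\lambda_{\max}\big(Z'Z\,\mathrm{Asym}(Q)\big)\big\}^{-1},\qquad e_n(f)=\sup_{Q\text{ nonsingular}}\mathrm{eff}(Q).$$

**Lemma 3.1.** *Assume (a.1)–(a.3), and let $V=\sum_jz_j\varphi_f(\xi_j)$. For every nonsingular $Q$,*
$$\mathrm{Asym}(Q)=(\mathcal I_fZ'Z)^{-1}+\mathrm{Cov}\big(T-(\mathcal I_fZ'Z)^{-1}V\big). \tag{3.1}$$
*In particular $e_n(f)\le1$.*

**Proof.** Let $\tilde Q=QB^{-1}$, so that $r=\tilde Q(\xi+\eta)$ and $\sum_j\tilde Q_{ij}z_j=c_i$. The function $\Psi$ is bounded and Lipschitz. Integration by parts in $\xi_j$ gives $E[\Psi(r_i)\varphi_f(\xi_j)]=2\tilde Q_{ij}\int Kf_i$. Hence
$$E[TV']=(2\Sigma)^{-1}\frac2n\sum_i\int KS^{-1}c_ic_i'f_i\,dy=I_p.$$
Since $EV=0$ and $\mathrm{Cov}(V)=\mathcal I_fZ'Z$, (3.1) follows. ∎

**Theorem 3.2.** *Assume (a.1)–(a.3). If $p\ge2$, then $e_n(f)\to1$.*

**Proof.** See Appendix. ∎

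**Theorem 3.3.** *Let $p=1$, so that $x_i\equiv1$, and assume (a.2) and (a.3). Suppose that $f$ is a scale mixture of centered normal densities and that $\varphi_f$ is neither concave nor convex on $(0,\infty)$. Then there is $c_f>0$, depending only on $f$, such that*
$$\limsup_{n\to\infty}e_n(f)\le(1+c_f)^{-1}.$$

**Proof.** See Appendix. ∎

*Remark 3.3.* Theorem 3.3 bounds Kim's variance formula, with no restriction on the size or conditioning of $Q$. It rules out efficiency along every sequence $Q_n$ for which $(\hat\beta-\beta)/\mathrm{Asym}(Q_n)^{1/2}\to_dN(0,1)$, which is the conclusion of his Corollary 3.2. It makes no claim about the law of $\hat\beta$ when that conclusion fails. None of our proofs uses his limit theorems.

*Remark 3.4.* An irrelevant regressor removes the obstruction. Add $x_{i2}=(-1)^i$ to the location model. Then $Z'Z/n$ converges to a nonsingular diagonal matrix, and Theorem 3.1 gives an estimator of the intercept that attains the bound of the original model.

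## 4 Examples

For normal innovations, any $Q$ that whitens the errors makes them i.i.d. normal. Then $\mathrm{Asym}(Q)$ is $\pi/3$ times the GLS covariance, and $\mathrm{eff}(Q)\le3/\pi$. So no choice of square root can give Theorem 3.2.

For independent errors, both of Kim's whitening matrices are multiples of the identity. Their efficiency is $12\theta_f^2/\mathcal I_f$, and that of GLS is $1/(\sigma_f^2\mathcal I_f)$.

| Innovations | GLS | Whitened m.d. | $\hat\beta(Q_n)$, $p\ge2$ |
|---|---|---|---|
| Normal | $1$ | $3/\pi$ | $1$ |
| Laplace | $1/2$ | $3/4$ | $1$ |
| Logistic | $9/\pi^2$ | $1$ | $1$ |

*Table 1: Asymptotic efficiencies for independent errors. The same $Q_n$ serves in every row.*

The fourth density in Kim's simulations is $0.9N(0,2^2)+0.1N(0,10^2)$. Here $\varphi_f(x)-x/100$ is positive on $(0,\infty)$ and tends to $0$ at both ends. Such a function is neither concave nor convex, so Theorem 3.3 applies. The same argument applies to the score $(\nu+1)x/(\nu+x^2)$ of Student's $t_\nu$, $\nu>2$. Some condition on the score is needed, since the logistic law is a normal scale mixture for which $Q=I_n$ is efficient under independence.

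## Appendix

For $M=1,2,\dots$, let $\mathcal F_M=\{f\in\mathcal F:\sigma_f^2\le M,\ \mathcal I_f\le M\}$. For $f\in\mathcal F_M$, the Cauchy–Schwarz and Chebyshev inequalities give
$$\sup f\le\int|f'|\le\sqrt M,\qquad |f'|_H^2\le M^{3/2},\qquad |Ee^{is\xi_1}|\le\frac{\sqrt M}{|s|},\qquad \frac1{8\sqrt M}\le\theta_f\le\sqrt M. \tag{A.1}$$
For $a\in\mathbb R^m\setminus\{0\}$, let $f_a$ be the density of $\sum_{j\le m}a_j\xi_j$, and put $\Phi_a(x)=\int_{-x}^xf_a$. The upper bounds in (A.1) hold for $f_a$ with constants depending on $a$ and $M$.

### A.1 One approximation for all densities

**Lemma A.1.** *For each $M$ there are an integer $m$ and finitely many $\alpha_k\in\mathbb R$ and $a_k\in\mathbb R^m\setminus\{0\}$, not depending on $f$, with the following property. For every $f\in\mathcal F$, as $M\to\infty$,*
$$h_{M,f}:=\sum_k\alpha_k\Phi_{a_k}\ \longrightarrow\ h_f\quad\text{in }L^2(f),\qquad\text{where }h_f(x)=2\theta_f\{\varphi_f(x)/\mathcal I_f-x\}.$$

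**Proof.** All these functions are odd, so we work with $x>0$.

*Step 1: regularization.* For a symmetric law $\mu$ and $\lambda>0$, let $\mu_\lambda$ be the density of $\mu*N(0,\lambda^2)$. Let $\Theta_\lambda(\mu)$ be the number
$$2\theta_{\mu_\lambda}\{\varphi_{\mu_\lambda}(1)/\mathcal I_{\mu_\lambda}-1\},\qquad\text{truncated at }\pm\min(1,\theta_{\mu_\lambda})/\lambda.$$
Let $\mu^{f,x}$ be the law of $\xi_1/x$, and let $f^s=f*N(0,s^2)$. By scaling, the untruncated value at $\mu^{f,x}$ is $h_{f^s}(x)$ with $s=\lambda x$.

As $s\to0$, we have $\theta_{f^s}\uparrow\theta_f$ and $\varphi_{f^s}\to\varphi_f$ almost everywhere on $\{f>0\}$. Also $\mathcal I_{f^s}\to\mathcal I_f$, by convexity and Fatou's lemma. Hence $\Theta_\lambda(\mu^{f,x})\to h_f(x)$ for $f$-almost every $x$, as $\lambda\to0$.

A normal density is a mixture of centered uniform densities, so
$$\sup_s|\varphi_{f^s}(x)|\le\varphi^*(x):=\sup_{r>0}\frac{\int_{x-r}^{x+r}|\varphi_f|f}{\int_{x-r}^{x+r}f}.$$
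The Hardy–Littlewood maximal operator of a finite measure on the line is bounded on $L^2$ of that measure. Thus $\varphi^*\in L^2(f)$. Since $\mathcal I_{f^s}\ge(\sigma_f^2+s^2)^{-1}$, for $\lambda x\le1$ we have
$$|\Theta_\lambda(\mu^{f,x})|\le2\theta_f\{(\sigma_f^2+1)\varphi^*(x)+x\}.$$
For $\lambda x>1$ the truncation gives the bound $x$. By dominated convergence, $\Theta_\lambda(\mu^{f,\cdot})\to h_f$ in $L^2(f)$.

It now suffices to take $\lambda=1/M$ and to approximate $\Theta_\lambda(\mu^{f,x})$ within $1/M$ by a sum $\sum\alpha_k\Phi_{a_k}(x)$, uniformly in $f\in\mathcal F_M$ and $x>0$.

*Step 2: polynomials in the characteristic function.* The map $\Theta_\lambda$ is weakly continuous. Indeed, weak convergence gives pointwise convergence of $\mu_\lambda$ and $\mu_\lambda'$. It gives convergence of $\theta_{\mu_\lambda}$ by Scheffé's lemma and boundedness. If $\gamma_\lambda$ is the $N(0,\lambda^2)$ density, then
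$$\mu_\lambda'(u)^2/\mu_\lambda(u)\le\lambda^{-4}\int(u-v)^2\gamma_\lambda(u-v)\,\mu(dv).$$
These majorants converge pointwise and all have integral $\lambda^{-2}$. So $\mathcal I_{\mu_\lambda}$ converges too.

Identify $\mu$ with the values of its characteristic function $\hat\mu$ at the positive rationals, a point of the compact space $[-1,1]^{\mathbb N}$. Let $\mathcal K$ be the closure of $\{\mu^{f,x}:f\in\mathcal F_M,\ x>0\}$, and consider a convergent sequence $\mu^{f_l,x_l}$.

* Along a subsequence with $x_l\to0$, (A.1) shows that the limit is the point $0$ and that $|\Theta_\lambda|\le x_l\sqrt M/\lambda\to0$.
* Along a subsequence with $\inf x_l>0$, the variances are bounded. The laws then converge weakly to a probability law $\mu$, which is a nonzero point of $\mathcal K$, and $\Theta_\lambda\to\Theta_\lambda(\mu)$.

Therefore $\Theta_\lambda$ extends continuously to $\mathcal K$, with value $0$ at $0$. By the Stone–Weierstrass theorem it is a uniform limit of polynomials in the coordinates with no constant term. At $\mu=\mu^{f,x}$, a monomial is
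$$\prod_{j\le m}\hat\mu(a_j)=E\cos(W/x),\qquad W=\sum_{j\le m}a_j\xi_j.$$

*Step 3: from cosines to distribution functions.* Let $\omega(u)=\min\{1,(2-|u|)_+\}$ and $L\ge1$. The quantity
$$\big|E\big[\cos(W/x)\{1-\omega(W/(Lx))\}\big]\big|$$
is at most $C/(Lx)^2$ by Chebyshev's inequality. By integration by parts it is at most $x(\int|f_a'|+2\sup f_a)\le Cx$. It is therefore at most $CL^{-2/3}$, uniformly in $f\in\mathcal F_M$ and $x>0$.

The even, continuous, compactly supported function $\cos(u)\,\omega(u/L)$ is a uniform limit of linear combinations of indicators $1(|u|\le s)$, $s>0$. Finally, $P(|W|/x\le s)=\Phi_{a/s}(x)$. Padding the vectors with zeros gives them a common length. ∎

### A.2 The matrices

Let $p\ge2$. After a linear change of parameter we may assume that $Z'Z=nI_p$ and $\|z_i\|\le R$, with $R$ independent of $n$. Put
$$\tilde\beta=Z'BY/n,\qquad \hat e=BY-Z\tilde\beta,\qquad v_n=\sqrt n(\tilde\beta-\beta)=n^{-1/2}Z'(\xi+\eta).$$
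Given $\ell_i\in\mathbb R^n$ and $c_i\in\mathbb R^p$, define a matrix $Q^\circ$ by
$$(Q^\circ Y)_i=\ell_i'\hat e+c_i'\tilde\beta.$$
The rows of $Q^\circ X$ are then the $c_i'$.

Fix $M$, the corresponding $(\alpha_k,a_k)$ of Lemma A.1, and parameters $\tau,\kappa\in(0,1)$ and $t\ge2$. Let $\nu_1,\dots,\nu_J$ be a $\tau$-net of the ball of radius $R$, and choose $j(i)$ with $\|z_i-\nu_{j(i)}\|\le\tau$. Choose unit vectors $w_j\perp\nu_j$. This is the only use of $p\ge2$.

A *type* is a pair $(a,d)\in\mathbb R^m\times\mathbb R^p$ attached to a level $j\in\{0,\dots,J+1\}$.

* Levels $0$ and $J+1$ each have $p$ types, with $a=(1,0,\dots,0)'$ and $d$ running through the standard basis of $\mathbb R^p$.
* Level $j\in\{1,\dots,J\}$ has one type for each $k$, with $a=a_k$ and $d=(\alpha_k\nu_j+\tau w_j)/\sqrt\tau$.

Let $N_0$ be the total number of types, and let $N=\lfloor\kappa n/(2mN_0)\rfloor$. For each type $(a,d)$ of level $j$ and each $l\le N$, form two *auxiliary rows* that differ only in the sign of $c_i$:
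$$\ell_i'\hat e=t^{3j}\,a'(\hat e_{(l-1)m+1},\dots,\hat e_{lm})',\qquad c_i=\pm\{nt^j/(2N)\}^{1/2}\,d.$$
They occupy the first $2NN_0\le\kappa n$ positions. Each remaining position $i$ holds a *main row*:
$$\ell_i'\hat e=t^{3j}\hat e_i,\qquad c_i=t^{-j}w_j,\qquad j=j(i).$$

For fixed parameters and large $n$, the $c_i$ are bounded, and level $0$ gives $S\succeq I_p$. Thus $\max_ic_i'(nS)^{-1}c_i=O(1/n)$. Each $\ell_i$ involves at most $m$ coordinates, and each coordinate occurs in at most $2N_0+1$ rows.

To make the matrix nonsingular, choose a nonsingular $Q^1$ with $Q^1X=Q^\circ X$. This is possible because $X$ and $Q^\circ X$ have rank $p$. The matrix $Q=(1-s)Q^\circ+sQ^1$ is nonsingular for all but finitely many $s$. Choose such an $s$ for which the absolute entries of $Q-Q^\circ$ sum to at most $1/n$. Then
$$r_i(\tilde\beta+u/\sqrt n)=e_i+\delta_i-n^{-1/2}(\bar z_i'v_n+c_i'u), \tag{A.2}$$
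where
$$e_i=\ell_i'\xi,\qquad \bar z_i=Z'\ell_i,\qquad \delta_i=\ell_i'\eta+((Q-Q^\circ)\varepsilon)_i.$$
The $\bar z_i$ are bounded. Summability of $\|\eta_i\|_2$ implies $\sum_{i\le n}\|\eta_i\|_2^{1/2}=o(\sqrt n)$. Hence, uniformly over $\mathcal F_M$,
$$\sum_i\|\delta_i\|_2=O(1),\qquad E\sum_i|\delta_i|^{1/2}=o(\sqrt n). \tag{A.3}$$

Let $f_i^\circ$ be the density of $e_i$. Define $K^\circ,\Psi^\circ,\Sigma^\circ$ by (2.3) with $f_i^\circ$ in place of $f_i$. Put $H_i=0$ for auxiliary rows, and for main rows put
$$H_i(x)=(2\Sigma^\circ)^{-1}\Psi^\circ(t^{3j(i)}x)\,S^{-1}c_i.$$

**Lemma A.2.** *For fixed $M,\tau,t,\kappa$, uniformly in $f\in\mathcal F_M$ and in the choice of minimizer, $\sqrt n(\hat\beta(Q)-\beta)=G_n+o_p(1)$, where*
$$G_n=v_n+n^{-1/2}\sum_iH_i(\xi_i)-\frac1n\sum_iE[H_i(\xi_1)\varphi_f(\xi_1)]\,z_i'v_n.$$

**Proof.** We follow the quadratic approximation scheme of Koul (2002, Sections 5.4–5.5). By (A.1), all bounds below are uniform over $\mathcal F_M$.

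*Linearization.* The function $\chi_y(r)$ is nonincreasing in $r$, and $|\chi_\cdot(r)-\chi_\cdot(\tilde r)|_H^2\le4|r-\tilde r|$. By (A.3), deleting the $\delta_i$ from (A.2) changes $U(\cdot,b)$ by $o_p(1)$ in $|\cdot|_H$, uniformly in $b$.

For bounded weights $\gamma_i$ and nonrandom shifts $s_i,\tilde s_i=O(n^{-1/2})$, we claim that
$$\Big|n^{-1/2}\sum_i\gamma_i\big\{\chi_\cdot(e_i-s_i)-\chi_\cdot(e_i-\tilde s_i)-2(s_i-\tilde s_i)f_i^\circ\big\}\Big|_H=o_p(1). \tag{A.4}$$
Each summand is independent of all but boundedly many others, so the integrated variance is $O(n^{-1}\sum|s_i-\tilde s_i|)=o(1)$. Also, $E\chi_y(e_i-s)=\int_{y-s}^{y+s}f_i^\circ$ differs from $2sf_i^\circ(y)$ by at most $s^2|(f_i^\circ)'|_H$ in $|\cdot|_H$. So the mean is $O(n^{-1/2})$, and (A.4) follows.

Let $W(y;v,u)=n^{-1/2}\sum_ic_i\chi_y(e_i-n^{-1/2}(\bar z_i'v+c_i'u))$. When $(v,u)$ ranges over a ball of radius $\rho$, each shift ranges over an interval of length at most $C\rho/\sqrt n$. Monotonicity and (A.4), with $\gamma_i=\|c_i\|$, bound the oscillation of $W$ on this ball by $C\rho+o_p(1)$ in $|\cdot|_H$. A finite covering therefore makes the linearization of $W$ uniform on bounded sets. Since $v_n=O_p(1)$,
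$$U(\cdot,\tilde\beta+u/\sqrt n)=U_0+2K^\circ u+o_p(1) \tag{A.5}$$
in $|\cdot|_H$, uniformly for bounded $u$, where
$$U_0(y)=n^{-1/2}\sum_ic_i\chi_y(e_i)+\frac2n\sum_ic_if_i^\circ(y)\,\bar z_i'v_n.$$
The $\chi_y(e_i)$ are centered and $|\chi_\cdot(r)|_H^2=2|r|$. Hence $|U_0|_H=O_p(1)$.

*Tightness.* For a unit vector $w$, the function
$$\rho\mapsto\int w'U(y,\tilde\beta+\rho w/\sqrt n)f(y)\,dy$$
is nondecreasing. Level $0$ gives $K^\circ\succeq fI_p$. By (A.5) and the Cauchy–Schwarz inequality, for each fixed $\rho$,
$$\inf_{\|u\|\ge\rho}|U(\cdot,\tilde\beta+u/\sqrt n)|_H\ge2\rho\,\theta_f^{1/2}-|U_0|_H-o_p(1).$$
Since $S$ is bounded and $\mathcal L(\tilde\beta;Q)=O_p(1)$, it follows that $\hat u=\sqrt n(\hat\beta-\tilde\beta)=O_p(1)$.

*The minimizer.* By (A.5), on bounded sets of $u$ the distance is within $o_p(1)$ of a quadratic function with Hessian $8\Sigma^\circ\succeq8\theta_f\|S\|^{-1}I_p$. Thus
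$$\hat u=-(2\Sigma^\circ)^{-1}\int K^\circ S^{-1}U_0\,dy+o_p(1). \tag{A.6}$$
The two rows of each auxiliary pair cancel in $U_0$. For a main row of level $j$ we have $e_i=t^{3j}\xi_i$ and $\bar z_i=t^{3j}z_i$, and
$$(2\Sigma^\circ)^{-1}\,2t^{3j}\Big(\int K^\circ f_i^\circ\Big)S^{-1}c_i=E\Big[\frac{dH_i}{dx}(\xi_1)\Big]=E[H_i(\xi_1)\varphi_f(\xi_1)].$$
Together with $\int K^\circ(y)\chi_y(r)\,dy=-\Psi^\circ(r)$, this shows that the leading term of (A.6) is $G_n-v_n$. ∎

**Lemma A.3.** *For each $M$, one can choose $\tau,t,\kappa$ so that for all large $n$ and all $f\in\mathcal F_M$,*
$$\frac1n\sum_iE\big\|H_i(\xi_1)-z_ih_{M,f}(\xi_1)/(2\theta_f)\big\|^2\le\frac1M.$$

**Proof.** The $O$-constants in this proof may depend on $M,\tau,R,p$, but not on $t,\kappa,n,f$. Let $K_j=\sum dd'f_a$ and $\Psi_j=\sum dd'\Phi_a$, with sums over the types of level $j$. Then
$$K^\circ(y)=\sum_{j=0}^{J+1}t^{-2j}K_j(t^{-3j}y)+K_*(y),\qquad \Psi^\circ(x)=\sum_{j=0}^{J+1}t^j\Psi_j(t^{-3j}x)+\Psi_*(x).$$
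The starred terms come from the main rows, and satisfy $|K_*|_H=O(t^{-2})$ and $\|\Psi_*(x)\|\le t^{-2}$.

The $j$th term of $K^\circ$ has norm $O(t^{-j/2})$, so $|K^\circ-fI_p|_H=O(t^{-1/2})$. The top level dominates $S=\Psi^\circ(\infty)$. Therefore
$$t^{J+1}S^{-1}=I_p+O(t^{-1}),\qquad t^{J+1}\Sigma^\circ=\theta_fI_p+O(t^{-1/2}).$$

We have $\|\Psi_l(x)\|=O(\min(1,|x|))$. In $t^{-j}\Psi^\circ(t^{3j}x)$, a level $l<j$ thus contributes $O(t^{l-j})$, and a level $l>j$ contributes $O(t^{-2(l-j)}|x|)$. Hence, for a main row of level $j$ and large $t$,
$$H_i(x)=(2\theta_f)^{-1}\Psi_j(x)w_j+O\big(t^{-1/2}(1+|x|)\big).$$
Since $w_j\perp\nu_j$,
$$\Psi_j(x)w_j=\sum_k(\alpha_k\nu_j+\tau w_j)\Phi_{a_k}(x).$$
This differs from $z_ih_{M,f}(x)$ by at most $\tau\sum_k(|\alpha_k|+1)$. The auxiliary rows contribute at most $\kappa R^2(\sum_k|\alpha_k|)^2/(2\theta_f)^2$ to the average in the lemma. Choose $\tau$ and $\kappa$ small, and then $t$ large. ∎

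**Proof of Theorem 3.1.** Let $Q_n^{(M)}$ be the matrix constructed with the parameters of Lemma A.3. Put
$$\zeta_n=n^{-1/2}\sum_iz_i\varphi_f(\xi_i)/\mathcal I_f,\qquad \rho_i=H_i-z_ih_f/(2\theta_f).$$
The $\rho_i$ are odd. Since $E[\xi_1\varphi_f(\xi_1)]=1$, we have $E[h_f(\xi_1)\varphi_f(\xi_1)]=0$. Consequently
$$G_n-\zeta_n=n^{-1/2}Z'\eta+n^{-1/2}\sum_i\rho_i(\xi_i)-\frac1n\sum_iE[\rho_i(\xi_1)\varphi_f(\xi_1)]\,z_i'v_n.$$
For $f\in\mathcal F_M$, Lemma A.3 now gives
$$\|G_n-\zeta_n\|_2\le C_f\big(n^{-1/2}+M^{-1/2}+\|h_{M,f}-h_f\|_{L^2(f)}\big), \tag{A.7}$$
where $C_f$ does not depend on $M$ or $n$.

Choose $n_1<n_2<\cdots$ so that, for $n\ge n_M$, the matrix $Q_n^{(M)}$ satisfies the bound of Lemma A.3, has $\max_ic_i'(nS)^{-1}c_i\le1/M$, and satisfies
$$\sup_{f\in\mathcal F_M}P\big(\|\sqrt n(\hat\beta-\beta)-G_n\|>1/M\big)\le1/M.$$
The last requirement can be met by Lemma A.2. Set $Q_n=Q_n^{(M)}$ for $n_M\le n<n_{M+1}$. This choice does not depend on $f$.

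Every $f\in\mathcal F$ lies in $\mathcal F_M$ for all large $M$. So (A.7) and Lemma A.1 give $\sqrt n(\hat\beta(Q_n)-\beta)=\zeta_n+o_p(1)$. The Lindeberg theorem gives $\zeta_n\to_dN(0,\mathcal I_f^{-1}I_p)$. ∎

**Proof of Theorem 3.2.** Fix $f$ and $M$ with $f\in\mathcal F_M$, and take $Q=Q_n^{(M)}$. We show that $\|\sqrt nT-G_n\|_2\to0$.

By (A.2) with $u=-v_n$,
$$r_i=e_i+s_i,\qquad s_i=\delta_i-n^{-1/2}(\bar z_i-c_i)'v_n,$$
and $n^{-1}\sum\|s_i\|_2\to0$. The coefficients of $\xi_1,\dots,\xi_n$ in $s_i$ are $O(1/n)$. So each $r_i$ has a coefficient bounded away from zero. It follows that the $f_i$ are uniformly bounded, and that the characteristic functions of $r_i$ and $e_i$ at $y$ are at most $C/|y|$. By Plancherel's theorem,
$$|f_i-f_i^\circ|_H^2\le C\int\min(y^2\|s_i\|_2^2,\ y^{-2})\,dy\le C\|s_i\|_2^{1/2}.$$
Thus $|K-K^\circ|_H\to0$ and $\Sigma-\Sigma^\circ\to0$. Inserting (A.5) with $u=-v_n$ into (2.4) gives $\sqrt nT=G_n+o_p(1)$.

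Since $\Psi$ is bounded and Lipschitz uniformly in $n$,
$$\|\sqrt nT\|\le C\Big\|n^{-1/2}\sum_i\Psi(e_i)S^{-1}c_i\Big\|+C\|v_n\|+Cn^{-1/2}\sum_i|\delta_i|.$$
The first term has a bounded fourth moment, because its summands are bounded and centered, with a dependency graph of bounded degree. The square of the second is uniformly integrable, because $v_n$ converges in law together with its second moment. The third tends to $0$ in $L^2$ by (A.3). So $\|\sqrt nT\|^2$ is uniformly integrable. The same holds for $\|G_n\|^2$, since the $H_i$ are bounded. Hence $\|\sqrt nT-G_n\|_2\to0$.

By (3.1), $n\,\mathrm{Asym}(Q)=\mathcal I_f^{-1}I_p+\mathrm{Cov}(\sqrt nT-\zeta_n)$. Apply (A.7), and let $n\to\infty$ and then $M\to\infty$. ∎

### A.3 The lower bound

Call $\psi$ a *sigmoid* if $\psi=c(2F_0-1)$, where $c\in\mathbb R$ and $F_0$ has an even density that is nonincreasing on $(0,\infty)$. By Wintner's theorem, such densities are closed under convolution. So $\tilde\psi=E\psi(\cdot+W)$ is a sigmoid whenever $W$ is zero or a normal scale mixture. If $W$ is nondegenerate normal, then $\tilde\psi$ is smooth and $c\,x\,\tilde\psi''(x)\le0$.

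**Lemma A.4.** *Let $f$ be as in Theorem 3.3. There is $c>0$, depending only on $f$, such that for every $n$, every basis $q_1,\dots,q_n$ of $\mathbb R^n$, and all sigmoids $\psi_1,\dots,\psi_n$,*
$$\mathcal E:=E\Big(\sum_{i=1}^n\psi_i(q_i'\xi)-\sum_{j=1}^n\varphi_f(\xi_j)\Big)^2\ge cn.$$

**Proof.** Notation is local to this proof. Write $\xi_j=\sigma_jG_j$, where the scales $\sigma_j>0$ are i.i.d. and independent of the standard normal vector $G$. For $0<\rho<1$ let $O_\rho F(x)=EF(\rho x+\sqrt{1-\rho^2}\,G)$. If $F=\sum_dF_d$ is the Hermite expansion, then in every dimension
$$E\|\nabla^2O_\rho F(G)\|^2=\sum_dd(d-1)\rho^{2d}\,EF_d(G)^2\le C_\rho\,EF(G)^2. \tag{A.8}$$

*Step 1: a sign pattern of the target.* For almost every scale $\sigma$, the function $\varphi_f(\sigma\,\cdot)$ is square integrable under the normal law. Let $k_\sigma$ be the second derivative of $O_\rho[\varphi_f(\sigma\,\cdot)]$. It is odd and continuous.

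As $\rho\to1$, the smoothed functions converge in $L^2$ to $\varphi_f(\sigma\,\cdot)$, which is continuous and neither concave nor convex on $(0,\infty)$. So there are a rational $\rho$ and rationals $0<a<b$ with $k_\sigma(a)k_\sigma(b)<0$. By countability, one triple $(\rho,a,b)$ works for a set of scales of positive probability. Fix this triple.

Put $v(\sigma)=Ek_\sigma(G_1)^2$. By (A.8), $Ev(\sigma_1)<\infty$. Also $v(\sigma_1)>0$ almost surely, because $\varphi_f$ is not linear.

Independently of the scales, let $(x_j^1,x_j^2)$, $j\le n$, be i.i.d. standard bivariate normal with correlation $-a/b$. Put
$$x^3=(2a/b)\,x^1+x^2.$$
Each of $x^1,x^2,x^3$ is a standard normal vector. Let $\lambda_j^l=k_{\sigma_j}(x_j^l)$. Call the sign patterns $(+,+,-)$ and $(-,-,+)$ *forbidden*, and the other six *allowed*. Define
$$\mu_j=\min(1,|\lambda_j^1|,|\lambda_j^2|,|\lambda_j^3|)\cdot1\{(\lambda_j^1,\lambda_j^2,\lambda_j^3)\text{ has a forbidden pattern}\}.$$
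If $(x_j^1,x_j^2)$ is near $(b,-a)$, then $x_j^3$ is near $a$. The pattern is then forbidden whenever $k_{\sigma_j}(a)k_{\sigma_j}(b)<0$. Hence $E\mu_1$ is a positive constant that depends only on $f$.

*Step 2: the ridge functions avoid this pattern.* Condition on the scales, and let $\tilde q_i=\mathrm{diag}(\sigma_1,\dots,\sigma_n)\,q_i$. Apply $\nabla^2O_\rho$ to the two sums in the lemma, viewed as functions of $G$. The results are
$$N(x)=\sum_iD_i(x)\,\tilde q_i\tilde q_i',\qquad \Lambda(x)=\mathrm{diag}\big(k_{\sigma_j}(x_j)\big).$$
By (A.8),
$$E\|N(x^l)-\Lambda(x^l)\|^2\le\Delta n,\qquad \Delta:=C_\rho\,\mathcal E/n. \tag{A.9}$$

Since $\psi_i$ is a sigmoid, there is a fixed sign $\epsilon_i$ with $\epsilon_i(\tilde q_i'x)D_i(x)\ge0$ for all $x$. Assign to $i$ the pattern $(\epsilon_i\,\mathrm{sign}\,\tilde q_i'x^l)_{l=1,2,3}$, which almost surely has no zero entry. This pattern is allowed, because $x^3$ is a positive combination of $x^1$ and $x^2$. Let $A_s$ be the set of indices with pattern $s$. The six sets $A_s$ partition $\{1,\dots,n\}$.

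*Step 3: sets of ridge functions correspond approximately to sets of coordinates.* For $A\subset\{1,\dots,n\}$, let $P_A$ be the orthogonal projection onto
$$\{u:\tilde q_i'u=0\text{ for all }i\notin A\}.$$
Let $p_j^A\in[0,1]$ be its diagonal entries. They increase with $A$. They sum to $|A|$, because the $\tilde q_i$ form a basis.

For each $i$, either $P_A\tilde q_i=0$ or $P_{A^c}\tilde q_i=0$. Hence $P_AN(x)P_{A^c}=0$. Given the scales, the diagonal entries of $\Lambda(x^1)$ are independent and centered. So for every fixed $A$,
$$\sum_jv(\sigma_j)\,p_j^Ap_j^{A^c}=E\big[\|P_A\Lambda(x^1)P_{A^c}\|^2\,\big|\,\sigma\big]\le E\big[\|N(x^1)-\Lambda(x^1)\|^2\,\big|\,\sigma\big].$$
The right side does not depend on $A$. Therefore $\omega:=n^{-1}\max_A\sum_jp_j^Ap_j^{A^c}$ satisfies
$$E\omega\le\inf_{\kappa>0}\big\{P(v(\sigma_1)<\kappa)+\Delta/\kappa\big\}. \tag{A.10}$$

Consider any partition into $k\le6$ sets $A_1,\dots,A_k$, and put $t_j=\sum_hp_j^{A_h}$. Then $\sum_jt_j=n$, and
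$$t_j-1\le\sum_{h<h'}p_j^{A_h}p_j^{A_{h'}}.$$
This inequality is affine in each variable and holds at the vertices of $[0,1]^k$, so it holds throughout. Since $A_{h'}\subset A_h^c$, we get
$$\sum_j(1-t_j)_+=\sum_j(t_j-1)_+\le\binom k2\omega n. \tag{A.11}$$
For the partition $\{A,A^c\}$ we have $p_j^A(1-p_j^A)\le(1-t_j)_++p_j^Ap_j^{A^c}$. Thus
$$\sum_jp_j^A(1-p_j^A)\le2\omega n. \tag{A.12}$$
Both bounds hold for all sets simultaneously, so they apply to the random sets $A_s$.

*Step 4: counting.* Fix an allowed pattern $s$ and $l\in\{1,2,3\}$. Write $P=P_{A_s}$ and $p_j=p_j^{A_s}$. The matrix
$$s_lPN(x^l)P=\sum_{i\in A_s}s_lD_i(x^l)(P\tilde q_i)(P\tilde q_i)'$$
is positive semidefinite, so its diagonal is nonnegative. Also,
$$(P\Lambda(x^l)P)_{jj}=p_j^2\lambda_j^l+\sum_{h\ne j}P_{jh}^2\lambda_h^l,\qquad \sum_{j:\,j\ne h}P_{jh}^2=p_h(1-p_h).$$
Compare the two diagonals and sum over $j$. By (A.12) and the Cauchy–Schwarz inequality,
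$$\sum_jp_j^2\,(-s_l\lambda_j^l)_+\le R_l:=\sqrt n\,\|N(x^l)-\Lambda(x^l)\|+\|\Lambda(x^l)\|\sqrt{2\omega n}.$$

If $\mu_j>0$, the pattern of coordinate $j$ differs from $s$, so $-s_l\lambda_j^l\ge\mu_j$ for some $l$. Summing over $l$ and over the six allowed patterns gives
$$\sum_j\mu_j\sum_s(p_j^{A_s})^2\le6(R_1+R_2+R_3).$$
With $t_j=\sum_sp_j^{A_s}$, we have $6\sum_s(p_j^{A_s})^2\ge t_j^2\ge1-2(1-t_j)_+$. By (A.11),
$$\sum_j\mu_j\le36(R_1+R_2+R_3)+30\,\omega n.$$
Taking expectations and using (A.9),
$$E\mu_1\le108\big\{\Delta^{1/2}+(2\,Ev(\sigma_1)\,E\omega)^{1/2}\big\}+30\,E\omega.$$
By (A.10), the right side is bounded by a function of $\Delta$ that depends only on $f$ and tends to $0$ as $\Delta\to0$. The left side is a positive constant. So $\Delta$, and hence $\mathcal E/n$, is bounded below. ∎

**Proof of Theorem 3.3.** Let $q_i'$ be the rows of $QB^{-1}$. They form a basis, and $r_i=q_i'\xi+q_i'\eta$. Every nonzero linear form in the innovations is a normal scale mixture. Since $p=1$, the function $K$ is a positive combination of the densities of such forms. So $\Psi$ is a sigmoid.

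The vector $\eta$ is independent of $\xi$. Hence (2.4) gives
$$E[T\mid\xi]=\sum_i\psi_i(q_i'\xi)$$
with sigmoids $\psi_i$. Put $\Gamma=\mathcal I_f\sum_jz_j^2$. By (3.1) and Jensen's inequality,
$$\frac1{\mathrm{eff}(Q)}=1+\frac{E(\Gamma T-V)^2}{\Gamma}\ge1+\frac{E(\Gamma E[T\mid\xi]-V)^2}{\Gamma}.$$

Let $\bar\pi=\sum_v\pi_v\ne0$. Then $z_j=\sum_{v<j}\pi_v$ and $\sum_j(z_j-\bar\pi)^2=O(1)$. Thus
$$\Gamma\sim n\bar\pi^2\mathcal I_f,\qquad \Big\|V-\bar\pi\sum_j\varphi_f(\xi_j)\Big\|_2=O(1).$$
Lemma A.4, applied to the sigmoids $\Gamma\psi_i/\bar\pi$, gives
$$\|\Gamma E[T\mid\xi]-V\|_2\ge|\bar\pi|\sqrt{cn}-O(1),$$
uniformly in $Q$. The theorem follows with $c_f=c/\mathcal I_f$. ∎
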